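# A Short Proof That the Good Solution Is Optimal in Vessel Speed Optimization with Time Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A vessel leaves at a given time on a fixed route and must reach each port within a time window, where each window opens before every later one closes. Its fuel consumption rate is a continuous convex function of speed, the same on all legs and zero at rest. Zhang, Teo and Wang (2015) showed that a schedule obeying a local rule, the *good solution*, is unique, and is optimal whenever the problem is feasible. We give a short proof. Any voyage that meets the windows can be turned into the good solution by replacing the speed on a time interval by its average, once for each leg. The intermediate value theorem supplies the intervals. Jensen's inequality then gives uniqueness, optimality and compliance with the speed limit. We also give a short proof that the Recursive Smoothing Algorithm constructs the good solution.

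**Keywords:** Bunker fuel; speed optimization; time windows; taut string.

## Introduction

Fuel is a major cost of running a ship, and consumption rises steeply with speed. Steady sailing is therefore economical, but the time windows at the ports may force the speed to change. The natural rule is to use all the time available, to speed up only at a port reached just as its window opens, and to slow down only at a port reached just as its window closes. Zhang, Teo and Wang (2015) call such a schedule a good solution. Their main result is that it is unique and, if the problem is feasible, optimal for every convex consumption rate. Their proof of optimality is a strong induction containing two nested searches.

We first review the other approaches. Norstad et al. (2011) introduced the Recursive Smoothing Algorithm (RSA), and Hvattum et al. (2013) proved it exact. In the time–distance plane the good solution is a *taut string*, whose optimality goes back to Dantzig (1971) and Veinott (1971). Kramer et al. (2015) obtain the local rule from the Karush–Kuhn–Tucker conditions for a smooth cost. Schoot Uiterkamp et al. (2020) handle general convex costs through an exchange criterion for submodular constraints. The shortest earlier argument that we know bounds the cost by tangent lines and integrates by parts; see Overgaard (2017, Appendix A) for a version with smooth, strictly convex costs.

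Our proof is closest to two geometric ideas. Zafer and Modiano (2009) characterize optimal transmission curves, for strictly convex costs, by replacing arcs with chords and applying Jensen's inequality. The second idea is the classical way of showing that a convex polygon is shorter than a curve enclosing it: extend a side until it meets the curve, and use induction. See Martini et al. (2001, Section 3.4) for such comparisons in normed planes, and Hershberger and Snoeyink (1994) for related results on paths among obstacles.

Our contribution is the proof, since the theorem is known. We extend the *second* leg of the good solution *backwards*. It must meet any competing voyage during the first leg, whichever way the speed changes, and this reduces the number of legs by one. The argument does not mention the cost function. Unlike the tangent-line proof, it needs no derivatives or multipliers and no separate treatment of the speed limit.

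The next section states the problem. We then prove uniqueness and optimality. As an example we show that the RSA finds the good solution, which also proves existence. We close with brief remarks.

## Problem Description

We use the following notation.

| Symbol | Meaning |
|---|---|
| $P_0,\dots,P_n$ | Ports, in order of call ($n\ge1$). |
| $x_i$ | Distance from $P_0$ to $P_i$, with $0=x_0<x_1<\dots<x_n$. |
| $[t_i^l,t_i^u]$ | Time window at $P_i$. |
| $v_{max}$ | Speed limit. |
| $f(v)$ | Fuel cost per unit time at speed $v$. |
| $y(t)$ | Position of the vessel at time $t$. |

As in Zhang et al. (2015), we assume that $t_0^l=t_0^u=t_0$, that $t_i^l<t_j^u$ for $i<j$, and that $f$ is convex and continuous on $[0,v_{max}]$ with $f(0)=0$. Fixed port stays are left out of the time axis.

**Problem:** A *voyage* is a function $y(t)=\int_{t_0}^t v$, with bounded measurable speed $v\ge0$, that is at $x_i$ at some time in the window of $P_i$, for every $i$. A vessel that reaches $P_n$ early waits there, at no cost since $f(0)=0$. We therefore take every voyage to be defined on $[t_0,t_n^u]$ and to end at $x_n$. A voyage is *feasible* if $v\le v_{max}$. The objective is to minimize, over feasible voyages,

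$$C(y)=\int_{t_0}^{t_n^u} f(v(t))\,dt .$$

A *schedule* is a list of arrival times $t_0<t_1<\dots<t_n$ within the windows. We identify it with the voyage whose graph is the polygon through the points $(t_i,x_i)$. Its speed from $P_i$ to $P_{i+1}$ is $v_i=(x_{i+1}-x_i)/(t_{i+1}-t_i)$.

To *straighten* a function on an interval is to replace its graph over that interval by the chord. This replaces the speed on the interval by its average. We need one classical fact, whose proof is recalled in the Appendix.

**Jensen's Inequality:** *If the speed of $y$ lies in $[0,v_{max}]$, then straightening keeps it in $[0,v_{max}]$ and does not increase $C(y)$. If $f$ is strictly convex, then $C(y)$ strictly decreases unless $y$ is unchanged.*

## Properties of Good Solution

**Good Solution:** A schedule is a good solution if $t_n=t_n^u$ and, for $0<i<n$,

$$v_i>v_{i-1}\ \Rightarrow\ t_i=t_i^l,\qquad\qquad v_i<v_{i-1}\ \Rightarrow\ t_i=t_i^u. \tag{1}$$

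The definition involves neither $f$ nor $v_{max}$. It is equivalent to that of Zhang et al. when $t_i^l<t_i^u$ at the intermediate ports. At a one-point window, (1) imposes no condition, whereas their wording, read literally, forces equal speeds. A good solution in their sense is always one in ours.

No voyage is beyond $P_i$ when its window opens, or short of $P_i$ when it closes. Hence a good solution and any voyage $y$ satisfy

$$(v_i-v_{i-1})\,\bigl(y(t_i)-x_i\bigr)\le0\qquad(0<i<n). \tag{2}$$

This is all that the next lemma needs to know about the windows.

**Lemma 1:** *Let $g$ be the polygon through points $(t_0,x_0),\dots,(t_n,x_n)$, where $t_0<\dots<t_n$, with slopes $v_0,\dots,v_{n-1}$. Let $y$ be a continuous function on $[t_0,t_n]$ that has the same end values as $g$ and satisfies (2). Then $n$ straightenings turn $y$ into $g$.*

*Proof.* For $n=1$, $g$ is the chord of $y$. For $n>1$, let $\ell(t)=x_1+v_1(t-t_1)$ be the line containing the second side of $g$. Then

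$$y(t_0)-\ell(t_0)=(v_1-v_0)(t_1-t_0),\qquad y(t_1)-\ell(t_1)=y(t_1)-x_1 .$$

By (2), the product of these numbers is at most zero, so $y$ meets $\ell$ at some time $\tau\in[t_0,t_1]$.

The polygon through $(\tau,y(\tau)),(t_2,x_2),\dots,(t_n,x_n)$ has slopes $v_1,\dots,v_{n-1}$, so (2) still holds at its corners. By induction, $n-1$ straightenings turn $y$ into this polygon on $[\tau,t_n]$. The result agrees with $g$ on $[t_1,t_n]$, and one more straightening, on $[t_0,t_1]$, gives $g$. $\square$

The intermediate functions are not required to meet the windows, because Jensen's inequality does not involve them.

**Theorem 1:** *There is at most one good solution.*

*Proof.* By Lemma 1, each of two good solutions can be obtained from the other by straightenings. Take $f(v)=v^2$ and any $v_{max}$ above all their speeds. A straightening that changed anything would strictly lower the cost, so the round trip from one solution to the other and back changes nothing at any step. $\square$

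**Theorem 2:** *Let $g$ be a good solution and $y$ a feasible voyage. Then $g$ is feasible and $C(g)\le C(y)$. If $f$ is strictly convex, equality holds only for $y=g$.*

*Proof.* By Lemma 1, straightenings turn $y$ into $g$. Apply Jensen's inequality to each of them. $\square$

Theorems 1 and 2 contain the main result of Zhang et al. (their Theorems 2 and 3).

For comparison, the tangent-line proof also starts from (2), and continues with

$$C(y)-C(g)\ \ge\ \int_{t_0}^{t_n} f'(g')\,(y'-g')\,dt\ =\ -\sum_{i=1}^{n-1}\bigl(f'(v_i)-f'(v_{i-1})\bigr)\bigl(y(t_i)-x_i\bigr)\ \ge\ 0 .$$

This is brief, but it presupposes that each $f'(v_i)$ exists. One must first prove $v_i\le v_{max}$, for instance by running the argument with an auxiliary cost. At kinks of $f$ one must choose subgradients, and a further step is needed if $f$ has infinite slope at $v_{max}$. Lemma 1 removes these steps, along with the integration by parts.

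## Example

We now show that the RSA of Norstad et al. (2011) finds a good solution. The algorithm sets $t_n=t_n^u$ and calls OptimizeSpeed$(0,n)$, which is defined as follows.

> **OptimizeSpeed$(s,e)$**, with $t_s$ and $t_e$ fixed:
>
> 1. Set the times $t_i$, $s<i<e$, by sailing at the constant speed $v^R=(x_e-x_s)/(t_e-t_s)$.
> 2. If these times all lie in their windows, stop.
> 3. Otherwise choose $p$ for which $t_p$ is farthest from its window, and move $t_p$ to the nearest point of that window.
> 4. Call OptimizeSpeed$(s,p)$ and OptimizeSpeed$(p,e)$.

As in Zhang et al., we compare the final speeds on either side of $P_p$ with $v^R$. A single invariant replaces their case analysis.

**Theorem 3:** *The RSA returns a good solution. In particular, a good solution exists.*

*Proof.* Consider a call for which

$$t_s<t_e,\qquad\text{and}\qquad t_s<t_i^u,\quad t_i^l<t_e\quad\text{for } s<i<e. \tag{3}$$

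The first call satisfies (3) by our assumption on the windows. We show by induction on $e-s$ that such a call returns strictly increasing times that meet the windows and satisfy (1) for $s<i<e$. This is clear if the call stops at step 2.

Otherwise, let $L_s,\dots,L_e$ be the times after step 1. Reversing time and the order of the ports exchanges early and late arrivals, so we may assume that $L_p=t_p^u+\beta$ with $\beta>0$. Put $M_i=L_i-\beta$. By the choice of $p$,

$$M_p=t_p^u,\qquad M_i\le t_i^u\quad(s<i<e).$$

Step 3 sets $t_p=t_p^u$. The call on $(s,p)$ satisfies (3), because $t_s<t_p^u$ and $t_i^l<t_p^u$ for $i<p$. The call on $(p,e)$ does too, because $t_p<L_p<t_e$ and $t_p=M_p<M_i\le t_i^u$ for $p<i<e$. By induction, it remains only to check (1) at $P_p$.

The bounds $t_i\ge M_i$, for $s\le i\le e$, hold after step 1. Every later assignment preserves them, since it does one of three things:

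- it raises a time to $t_i^l$;
- it sets a time to $t_i^u\ge M_i$;
- it interpolates linearly between two times that obey the bounds, and $M_i$ is an affine function of $x_i$.

At the end, therefore, $t_{p-1}\ge M_{p-1}$, $t_p=M_p$ and $t_{p+1}\ge M_{p+1}$. The times $M_i$ correspond to the constant speed $v^R$, so $v_{p-1}\ge v^R\ge v_p$. Since $t_p=t_p^u$, condition (1) holds at $P_p$. $\square$

Combining the three theorems gives the full result, including Theorems 3.1, 4 and 5 of Zhang et al.

**Theorem 4:** *Under the assumptions of the Problem Description, there is exactly one good solution. It does not depend on $f$ or $v_{max}$, and the RSA finds it. If all its speeds are at most $v_{max}$, it is optimal, and it is the only optimal voyage when $f$ is strictly convex. Otherwise the problem has no feasible solution.*

*Proof.* Theorems 1 and 3 give uniqueness and existence. If the good solution obeys the speed limit, Theorem 2 shows that it is optimal, and uniquely so for strictly convex $f$. If it does not, Theorem 2 shows that no voyage does. $\square$

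## Conclusion

The good solution is optimal because it can be reached from every voyage by averaging speeds $n$ times. Averaging raises neither a convex fuel cost nor the top speed, so one lemma settles uniqueness, optimality and feasibility. The same lemma shows that the good solution minimizes any other criterion that straightening cannot increase. The proof relies on all legs sharing one cost function, since an averaging interval may span several legs. It does not cover leg-dependent costs, for which the good solution need not be optimal.

## Appendix

For piecewise constant speeds, Jensen's inequality is the definition of convexity applied to a finite average. We recall the standard proof for general speeds.

*Proof.* Let $m$ be the average of $v$ on $[a,b]$, so that $0\le m\le v_{max}$. If $v=m$ almost everywhere on $[a,b]$, straightening changes nothing. Otherwise $0<m<v_{max}$, and convexity gives a number $c$ such that $f(w)\ge f(m)+c(w-m)$ for all $w\in[0,v_{max}]$. The inequality is strict for $w\ne m$ if $f$ is strictly convex. Putting $w=v(t)$ and integrating gives $\int_a^b f(v)\,dt\ge(b-a)f(m)$, with strict inequality if $f$ is strictly convex. $\square$
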